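# Reconstruction of Near-Perfect Phylogenies by Hill Climbing on Parsimony

Claude

*Autonomous unpublished manuscript*

## Abstract

Phylogenetic trees are usually found by hill climbing: a tree is rearranged until no move improves its score. If an alignment has $d$ variable sites, then every tree needs at least $d$ changes. The informative part of the parsimony score is therefore the *excess* over $d$, which for binary sequences is the homoplasy. Hill climbing is known to succeed when excess zero is attainable. When the least excess is $q>0$, the best published polynomial time guarantee that we know is excess $O(q^2)$, obtained by a special algorithm for binary sequences.

We prove that, on every alignment, every local optimum of parsimony under subtree prune and regraft moves of unrestricted radius has excess at most $Kq$, where $K$ is a very large absolute constant. Under tree bisection and reconnection one can take $K=976$. For neither kind of move can $K$ be less than 4. Thus hill climbing from any starting tree approximates the least excess within a constant factor in polynomial time. All its local optima lie within weighted Robinson–Foulds distance $O(q)$ of a most parsimonious tree.

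Under the Jukes–Cantor model on a fixed alphabet with $m\ge 2d$ sites, such a tree with parsimonious ancestors is within an additive $O(q\log m)+d^2/m$ of the optimal log-likelihood. This holds for both ancestral and ordinary maximum likelihood. Hill climbing on the likelihood itself inherits the bound on the excess when sufficiently many sites are constant.

## 1 Introduction

A basic task in molecular evolution is to find a tree and ancestral sequences that explain a set of aligned sequences. Maximum Parsimony (MP) counts changes (Fitch (1971)). Ancestral Maximum Likelihood (AML) maximizes the joint probability of the observed and the ancestral sequences, and Maximum Likelihood (ML) sums over the ancestral sequences. When the tree is unknown all three problems are NP-hard (Foulds and Graham (1982); Addario-Berry *et al.* (2004); Chor and Tuller (2005); Roch (2006)). In practice they are attacked by hill climbing, with moves such as subtree prune and regraft (SPR) and tree bisection and reconnection (TBR).

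Elias and Tuller (2007) sought algorithms with guarantees, and gave a 2-approximation for AML. The ratio was improved to $16/9$ by Alon *et al.* (2010). Foroughmand-Araabi and Goliaei (2026) give $\ln 4+\varepsilon$ for AML and $2\ln 4+\varepsilon$ for ML under symmetric models. Yet in the simulations of Elias and Tuller, parsimonious ancestors followed by local improvement did better than the approximation algorithms. They also conjectured that AML agrees with MP when many sites are constant. This leads us to ask what local search guarantees when the data are close to tree-like.

For such data a constant ratio on the total score says little. Each of the $d$ variable sites changes at least once on every tree, so the choice of tree affects only the *excess*, the parsimony score minus $d$. Let $q$ be the least possible excess. For binary sequences, finding a tree that attains it is the near-perfect phylogeny problem. The problem is easy when $q=0$ (Gusfield (1991)), and it is fixed-parameter tractable in $q$ (Blelloch *et al.* (2006)). Awasthi *et al.* (2012) find a tree of excess $O(q^2)$ in randomized polynomial time. To our knowledge this is the best published bound in terms of $q$ alone.

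Less is known about hill climbing. Urheim *et al.* (2016) showed that on perfect data SPR search reaches a global optimum, while search by nearest neighbor interchanges can be trapped. Štefankovič and Vigoda (2011) showed that greedy SPR search finds the generating tree for model data with sufficiently short edges. Neither result covers an arbitrary alignment with some homoplasy.

In this paper, we show that *every SPR local optimum of parsimony has excess $O(q)$* (Theorem 4.4). There is no assumption on the origin of the data, the starting tree, or the order of the moves. The moves must have unrestricted radius. For TBR the constant lies between 4 and 976, while for SPR our constant is astronomically large. The alphabet is arbitrary, but a site with three or more letters contributes to the excess on every tree.

The difficulty is that the analysis cannot afford to lose even a small fraction of the $d$ changes that every tree pays. We map the local optimum into an optimal tree. If several edges cross the same split of the optimal tree, then regrafting one onto another saves changes, and only sites with repeated changes can object. Our main lemma shows that each such site objects at few edges, as long as the splits concerned are crossed a bounded number of times. The other splits are paid for by a bound on the total score, applied between the splits that the two trees share. The outcome is a general reduction: if local optima approximate the total score within $\gamma$, then they approximate the excess within $O(\gamma^2)$.

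The rest of the paper is organized as follows. Section 2 fixes the notation. In Section 3, we compare a local optimum with an arbitrary tree. In Section 4, we derive the approximation guarantees and the lower bound. In Section 5, we turn to likelihood, and Section 6 lists open questions. A bound on the total score of SPR local optima, which the reduction needs as input, is proved in the appendix.

## 2 Preliminaries

We are given a set $X$ of $n\ge3$ taxa, with sequences of length $m$ over an alphabet of $c\ge2$ letters. A *character* is a site that is not constant, and $d$ is the number of characters. The Hamming distance is denoted by $h$. Logarithms are natural.

**Phylogeny**

A *tree* is an unrooted binary tree with leaf set $X$. A *labelling* $\lambda$ assigns sequences to its vertices and agrees with the data at the leaves. We write $\lambda_\chi(v)$ for the letter of $v$ at the character $\chi$, and $h(e)$ for the distance between the labels at the ends of the edge $e$. The *cost* of the labelling is $\sum_e h(e)$.

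**Parsimony**

The *score* $\ell(T)$ is the least cost of a labelling of $T$. It is the sum of the scores $\ell_\chi(T)\ge1$ of the characters. The *excess* of $T$ is
$$\operatorname{ex}(T)=\ell(T)-d=\sum_\chi(\ell_\chi(T)-1).$$

**Splits**

Each edge defines a bipartition of $X$, its *split*. So does each character with two letters. A character has score 1 on $T$ exactly when it has two letters and its split is a split of $T$.

**Rearrangements**

A *TBR move* deletes an edge $uv$ and suppresses the vertices of degree two. It then subdivides an edge in each component and joins the two new vertices. A component that is a single leaf is joined at that leaf. An *SPR move* is a TBR move that keeps one end, say $v$, in place: the side of $v$ is *pruned* and *regrafted* on any edge on the side of $u$. A move may reproduce the original tree.

A tree is *SPR-optimal*, or *TBR-optimal*, if no move of that kind lowers its score. Every TBR-optimal tree is SPR-optimal.

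Two facts are used repeatedly. Suppressing a vertex does not increase the cost of a labelling. Subdividing an edge does not change the cost if, at each site, the new label agrees with one of the two ends.

**Likelihood**

In the Jukes–Cantor model each edge has a mutation probability $p(e)\le 1-1/c$. The case $c=2$ is the Cavender–Farris–Neyman model. A labelling has likelihood
$$\prod_e\Big(\frac{p(e)}{c-1}\Big)^{h(e)}(1-p(e))^{m-h(e)} .$$
Let $\mathrm{AML}(T)$ be the least negative logarithm of this quantity, over all labellings and all $p$. Define $\mathrm{ML}(T)$ in the same way, with the likelihood summed over the labellings. Clearly $\mathrm{ML}(T)\le \mathrm{AML}(T)$.

## 3 Simultaneous Labellings, Light Splits, and Common Splits

In this section, $T$ is an SPR-optimal tree, $S$ is an arbitrary tree, and $q=\operatorname{ex}(S)$. A character is *clean* if it has score 1 on $S$. At most $q$ characters are not clean.

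For an edge $\sigma$ of $S$, let $w_\sigma$ be the number of clean characters with split $\sigma$. Let $k_\sigma$ be the score on $T$ of a character with this split. Then
$$\sum_\sigma w_\sigma(k_\sigma-1)\le \operatorname{ex}(T). \tag{1}$$

We start by labelling all splits of $S$ optimally at once, using a standard uncrossing of minimum cuts. Given a map $g:V(T)\to V(S)$, an edge $uv$ of $T$ *crosses* $\sigma$ if $\sigma$ lies on the path from $g(u)$ to $g(v)$.

**Lemma 3.1 (Simultaneous Labelling).** *There is a map $g:V(T)\to V(S)$ that fixes the taxa and is such that each $\sigma$ is crossed by exactly $k_\sigma$ edges of $T$.*

*Proof.* Let $\delta(M)$ be the number of edges of $T$ that leave a vertex set $M$. Both $\delta(M\cap M')+\delta(M\cup M')$ and $\delta(M\setminus M')+\delta(M'\setminus M)$ are at most $\delta(M)+\delta(M')$.

Root $S$ at a leaf, and let $X_\sigma$ be the set of taxa below $\sigma$. Then $k_\sigma$ is the minimum of $\delta(M)$ subject to $M\cap X=X_\sigma$. The minimizers are closed under intersection, so there is a smallest one, $M_\sigma$.

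If $\tau$ is above $\sigma$, then $M_\sigma\cap M_\tau$ is a minimizer for $\sigma$, so $M_\sigma\subseteq M_\tau$. If neither edge is above the other, then $M_\sigma\setminus M_\tau$ is a minimizer for $\sigma$, so the two sets are disjoint. Hence, for each vertex $v$, the edges $\sigma$ with $v\in M_\sigma$ form a path descending from the root. Let $g(v)$ be its lower end, or the root if the path is empty. Now $M_\sigma$ is exactly the set of vertices mapped below $\sigma$. □

Fix such a map $g$ and a most parsimonious labelling $\lambda^*$ of $S$. For each character $\chi$, choose a most parsimonious labelling $\lambda_\chi$ of $T$ that agrees with $\lambda^*_\chi\circ g$ at as many vertices as possible. By Lemma 3.1, $\lambda_\chi=\lambda_\chi^*\circ g$ when $\chi$ is clean.

### 3.1 A Character Misses at Few Edges

Choose one end of each edge $\sigma$ of $S$ as its *home*, taking the leaf if $\sigma$ is a pendant edge. Let $z_\sigma$ be the label of the home. Suppose that $e=uv$ crosses $\sigma$. We say that $\chi$ *misses* at $(e,\sigma)$ if
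$$z_\sigma(\chi)\notin\{\lambda_\chi(u),\lambda_\chi(v)\}.$$

For an integer $L\ge1$, call $\sigma$ *light* if $k_\sigma\le L$. Let $\kappa_L(e)$ be the number of characters that miss at $(e,\sigma)$ for some light $\sigma$. The next lemma is the key to the paper. Its bound does not involve the score of $T$.

**Lemma 3.2 (Few Misses).** $\ \sum_{e\in E(T)}\kappa_L(e)\le 6Lq$.

*Proof.* Fix $\chi$ and let $a=\ell_\chi(S)$. We show that $\chi$ is counted at no more than $6L(a-1)$ edges of $T$.

Deleting the light edges divides $S$ into *cells*. For each of the $a$ edges on which $\lambda_\chi^*$ changes, mark the cell that contains the end other than its home. A *region* is a maximal connected union of unmarked cells. Its *gates* are the light edges that join it to marked cells. A light edge between two marked cells is regarded as an empty region with two gates. Every light edge lies inside a region or is a gate of one.

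The regions and the marked cells alternate in a tree, and there are at most $a$ marked cells. Hence the regions with two or more gates have at most $2(a-1)$ gates in total. It is thus enough to show that the light edges of a region with $\beta$ gates give rise to misses at no edge of $T$ if $\beta=1$, and at no more than $3L\beta$ edges otherwise. For an empty region this is clear.

Consider a nonempty region. All its vertices have the same letter $s$ under $\lambda_\chi^*$. Moreover, $z_\sigma(\chi)=s$ for its inner edges and its gates, since a gate on which $\chi$ changes has its home in the region. Let $U$ be the set of vertices of $T$ mapped into the region, and let
$$H=\{v\in U:\lambda_\chi(v)\ne s\}.$$
The set $H$ contains no leaf. Let $i$ be the number of edges from $H$ to $U\setminus H$, and let $o$ be the number of edges from $H$ to the complement of $U$. Giving all of $H$ the letter $s$ removes at least $i$ changes and adds at most $o$. It also increases the agreement with $\lambda_\chi^*\circ g$. By the choice of $\lambda_\chi$, either $H$ is empty or $i<o$. There are two cases.

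1. *The region has one gate $\sigma$.* Then $U$ is one side of a minimum cut for $\sigma$. Removing $H$ from $U$ gives a cut for $\sigma$ of size $k_\sigma-o+i$, so $i\ge o$. Thus $H$ is empty. Any edge that crosses the gate or an inner edge has an end in $U$, so $\chi$ does not miss there.

2. *The region has $\beta\ge2$ gates.* At most $L\beta$ edges cross a gate. In particular $o\le L\beta$. Any other edge with a miss in this region has both ends in $H$. Since $H$ induces a forest and its vertices have degree three in $T$, there are at most $|H|\le i+o\le 2L\beta$ such edges. □

### 3.2 Light Splits Contribute Little Excess

Next we regraft edges that cross the same split onto each other.

**Lemma 3.3 (Light Splits).** $\ \sum_{\sigma:\,k_\sigma\le L} w_\sigma(k_\sigma-1)\le 24Lq$.

*Proof.* Write $\kappa=\kappa_L$. Suppose that distinct edges $e=uv$ and $e'$ cross a light edge $\sigma$, and that $e'$ lies on the side of $u$. Prune the side of $v$ and regraft it on $e'$. At each character give the new vertex the letter of $v$ if that letter occurs at an end of $e'$, and otherwise the letter of either end of $e'$.

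Call a character *saved* if it changes on $e$ but not on the new edge, and *lost* in the opposite case. Since $T$ is SPR-optimal, there are at least as many lost characters as saved ones.

A lost character has the same letter at $u$ and $v$, and this letter occurs at neither end of $e'$. It therefore misses at $(e,\sigma)$ or at $(e',\sigma)$.

On the other hand, let $\tau$ lie on the path that starts at $g(u)$ and ends with $\sigma$. A clean character with split $\tau$ changes on $e$. One end of $e'$ is mapped to the same side of $\sigma$ as $v$, and hence to the same side of $\tau$. So this character is saved. Summing over all such $\tau$,
$$\sum_\tau w_\tau\le\kappa(e)+\kappa(e'). \tag{2}$$

For each light $\sigma$, choose a crossing edge $e(\sigma)$ with least $\kappa$. Charge $w_\sigma$ to each of the other $k_\sigma-1$ crossing edges.

Now fix $e=uv$. Among the splits charged to $e$ for which $e(\sigma)$ lies on the side of $u$, take the one farthest from $g(u)$. By (2), applied with $e'=e(\sigma)$, all these charges add up to at most $2\kappa(e)$. The same holds for the side of $v$. The total charge is thus at most $4\sum_e\kappa(e)$, and Lemma 3.2 completes the proof. □

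### 3.3 Cutting at the Common Splits

An edge $\sigma$ of $S$ is *common* if $k_\sigma=1$. In that case $T$ has an edge $e_\sigma$ with the same split, and this is the edge that crosses $\sigma$. All pendant edges are common. Let
$$V=\sum_{\sigma\text{ not common}}w_\sigma .$$

We say that SPR, or TBR, has *score gap* $\gamma$ if, on every alignment, each local optimum for these moves has at most $\gamma$ times the least score.

**Lemma 3.4 (Common Splits).** *Suppose that $T$ is a local optimum for SPR or for TBR, and that these moves have score gap $\gamma$. Then*
$$\operatorname{ex}(T)\le(\gamma-1)V+14\gamma q .$$

*Proof.* Set aside the clean characters whose split is common. They have score 1 on every tree that contains the common splits. Let $d'\le V+q$ be the number of remaining characters, and let $\ell'$ be the score on them. Then $\ell'(S)=d'+q$ and $\ell'(T)=d'+\operatorname{ex}(T)$. From now on, labels are restricted to these characters.

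Subdivide each common edge $\sigma$ of $S$ by a vertex labelled $z_\sigma$. Subdivide $e_\sigma$ by a vertex labelled $y_\sigma$, where $y_\sigma(\chi)=z_\sigma(\chi)$ if this letter occurs at an end of $e_\sigma$, and $y_\sigma(\chi)$ is the letter of either end otherwise. Neither cost changes. On a pendant edge both new labels equal the taxon. Lemma 3.2 with $L=1$ gives
$$\sum_{\sigma\text{ common}} h(y_\sigma,z_\sigma)\le 6q. \tag{3}$$

Cut both trees at the new vertices, and discard the parts of cost zero that contain the taxa. The remaining pieces come in pairs $T_Z,S_Z$, one pair for each internal vertex $Z$ of the tree formed by the common splits. The leaves of both pieces correspond to the common splits at $Z$.

Regard $T_Z$ as a tree for the alignment formed by its leaf labels $y_\sigma$. A move on $T_Z$ induces a move of the same kind on $T$ that preserves every common split. Therefore neither a move nor a relabelling of the internal vertices can lower the cost of $T_Z$. In other words, $T_Z$ is a local optimum with a most parsimonious labelling. Comparing it with $S_Z$,
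$$\operatorname{cost}(T_Z)\le\gamma\Big(\operatorname{cost}(S_Z)+\sum_{\sigma\text{ at }Z}h(y_\sigma,z_\sigma)\Big).$$
Each common split occurs in at most two pieces. Summing over $Z$ and using (3), we get $\ell'(T)\le\gamma(d'+13q)$. Hence
$$\operatorname{ex}(T)\le(\gamma-1)d'+13\gamma q\le(\gamma-1)V+14\gamma q. \qquad\square$$

## 4 Approximation Guarantees

In this section, we combine the lemmas above and show that the resulting constant cannot be close to 1. We start with the reduction.

**Lemma 4.1 (From Score to Excess).** *Suppose that SPR, or TBR, has score gap $\gamma$, where $\gamma\ge2$ is an integer. Then every local optimum $T$ for these moves and every tree $S$ satisfy*
$$\operatorname{ex}(T)\le\big(96(\gamma-1)^2+28\gamma\big)\operatorname{ex}(S).$$

*Proof.* Take $L=2(\gamma-1)$ and $q=\operatorname{ex}(S)$. The light splits contribute at most $24Lq$ to $V$, by Lemma 3.3. The other splits have $k_\sigma-1\ge L$, so by (1) they contribute at most $\operatorname{ex}(T)/L$. Lemma 3.4 now gives
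$$\operatorname{ex}(T)\le 48(\gamma-1)^2q+\tfrac12\operatorname{ex}(T)+14\gamma q. \qquad\square$$

### 4.1 Hill Climbing Approximates the Excess

Let $\mu$ be the weight of a minimum spanning tree of $X$ under $h$. Walking around a most parsimonious tree shows that $\mu\le2\min_S\ell(S)$.

Let $N(t)$ be the number of components of the graph on $X$ that joins taxa at distance at most $t$. Then $\mu=\int_0^\infty(N(t)-1)\,dt$.

For TBR, the score gap follows from the usual argument for Steiner trees that no edge swap improves (Imase and Waxman (1991); Gupta and Kumar (2014)).

**Lemma 4.2.** *TBR has score gap 4.*

*Proof.* Give a TBR-optimal tree $T$ a most parsimonious labelling. If the taxa $x$ and $y$ lie on opposite sides of $e$, we can delete $e$ and reconnect at their pendant edges. Hence $h(e)\le h(x,y)$.

It follows that the edges with $h(e)>t$ define distinct, pairwise compatible bipartitions of the $N(t)$ components. There are at most $2(N(t)-1)$ such bipartitions. Integrating over $t$ gives $\ell(T)\le2\mu$. □

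An SPR move cannot choose both ends of the new edge, and the corresponding bound needs a longer argument. It is deferred to Appendix A.

**Lemma 4.3.** *SPR has score gap at most an absolute constant.*

Lemmas 4.1–4.3 give our main result.

**Theorem 4.4.** *There is an absolute constant $K$ such that, for every alignment, every SPR-optimal tree $T$ and every tree $S$,*
$$\operatorname{ex}(T)\le K\operatorname{ex}(S).$$
*If $T$ is TBR-optimal, the inequality holds with $K=976$.*

The score is an integer at most $nd$. A tree has $O(n^3)$ neighbors, and each can be scored in polynomial time. This gives the following corollary.

**Corollary 4.5.** *Let $q$ be the least excess. From any starting tree, and with any choice of improving moves, SPR or TBR hill climbing stops in polynomial time at a tree of score at most $d+Kq$.*

### 4.2 All Local Optima Are Close

Theorem 4.4 also bounds the error in the tree itself. Fix a most parsimonious labelling of a tree $T$. For a split $s$, let $h_T(s)$ be the number of changes on the edge of $T$ with this split, or 0 if there is no such edge.

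**Corollary 4.6.** *If $T$ is SPR-optimal and $S$ is any tree, then their weighted Robinson–Foulds distance satisfies*
$$\sum_s|h_T(s)-h_S(s)|\le3(K+1)\operatorname{ex}(S).$$
*Moreover, $T$ contains every split defined by more than $K\operatorname{ex}(S)$ characters.*

*Proof.* Let $n_s$ be the number of two-letter characters with split $s$. A character of score 1 on $T$ contributes equally to $h_T$ and to $n$. A character of score $j\ge2$ contributes at most $j+1\le3(j-1)$ to $\sum_s|h_T(s)-n_s|$. This sum is therefore at most $3\operatorname{ex}(T)$, and the same holds for $S$. For the second claim, each character whose split is absent from $T$ adds at least 1 to $\operatorname{ex}(T)$. □

The tree $S$ may be the true tree. Its excess is at most the number of mutations that struck a site which had already mutated.

### 4.3 A Lower Bound

**Observation 4.7.** *For every $\varepsilon>0$ there is a binary alignment with least excess $q>0$ and a TBR-optimal tree of excess at least $(4-\varepsilon)q$.*

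*Proof.* The taxa are the cells of an array with $r\ge3$ rows and $t\ge3$ columns. Fix a binary tree $T_0$ on the columns and an integer $W\ge1$. For each of the $2t-3$ splits of $T_0$, take $2W-1$ copies of the corresponding *column character*. For each row, take $W$ copies of its indicator. Row and column characters are incompatible, so $q>0$.

Call a tree *tidy* if the subtrees spanned by the rows are pairwise disjoint. On a tidy tree every column character has score at least $r$, so the total score is at least
$$\ell_0=r(2W-1)(2t-3)+rW .$$
Construct $T$ by taking one copy of $T_0$ for each row, subdividing the same edge in every copy, and joining the new vertices by a binary tree. Then $\ell(T)=\ell_0$.

Consider a TBR move on $T$. The result is tidy unless the move cuts off a proper part of a row $i$ and reconnects it inside the subtree spanned by another row $j$. In that case neither row is a split any more, which costs at least $2W$. Every column character still has score at least $r$, except possibly the copies of the one split that is constant on both parts of row $i$. These save at most $2W-1$ in total. Hence $T$ is TBR-optimal.

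Its excess is $(r-1)(2W-1)(2t-3)$. Replacing each leaf of $T_0$ by a tree on that column gives $q\le rW(t-1)$. The ratio of these two numbers tends to 4 as $r,t,W\to\infty$. □

## 5 Extending the Results to Likelihood

In this section, we consider two ways of searching for a likely tree under the Jukes–Cantor model. The first is to climb on parsimony and then fit the edge lengths.

**Theorem 5.1.** *Suppose that $1\le d\le m/2$, and let $q$ be the least excess. Let $T$ be SPR-optimal for parsimony. Give it a most parsimonious labelling and the probabilities $p(e)=h(e)/m$, and let $C$ be the resulting negative log-likelihood. Then*
$$\mathrm{ML}(T)\le \mathrm{AML}(T)\le C\le\min_S\mathrm{ML}(S)+\frac{d^2}{m}+2Kq\log(3cm).$$

*Proof.* The probabilities are admissible, since $h(e)\le d\le m/2$. Group the sites by the partition $\pi$ of $X$ that they induce. Let $n_\pi$ be the size of a group.

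For any tree and any probabilities, the summed likelihood of a site is the probability of its pattern given the letter of one fixed taxon. By symmetry, for a variable site this is at most $1/(c-1)$ times the probability of its partition. For a constant site it equals the probability of its partition. Gibbs' inequality gives
$$\min_S \mathrm{ML}(S)\ge B:=\sum_\pi n_\pi\log\frac m{n_\pi}+d\log(c-1). \tag{4}$$
The constant sites contribute $(m-d)\log\frac m{m-d}\ge d-d^2/m$ to this sum.

Let $\psi(a)=a\log\frac ma+(m-a)\log\frac m{m-a}$. Then
$$C=\sum_e\psi(h(e))+\ell(T)\log(c-1).$$
The function $\psi$ is concave with $\psi(0)=0$, and hence subadditive. It also satisfies $\psi(a)\le a\log\frac ma+a$.

Write $h(e)=n_e+s_e$, where $n_e$ counts the characters whose split is that of $e$. Then $\sum_e n_e\le d$ and $\sum_e s_e\le2\operatorname{ex}(T)$. Therefore
$$C\le\sum_e n_e\log\frac m{n_e}+d+2\operatorname{ex}(T)\log(3m)+(d+\operatorname{ex}(T))\log(c-1).$$
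This is at most $B+d^2/m+2\operatorname{ex}(T)\log(3cm)$. Now apply Theorem 4.4. □

By (4), the optimum of either criterion is at least $d\log(m/d)$. For a fixed alphabet, the approximation ratio for both AML and ML therefore tends to 1 when $d/m\to0$ and $(q/d)\log m\to0$. Any later improvement of the likelihood preserves this guarantee.

The second way is to climb on the likelihood from the start. Here our result is weaker, since the number of constant sites it requires may be exponential. The argument is that of Tuffley and Steel (1997). It also confirms the conjecture of Elias and Tuller on constant sites.

**Corollary 5.2.** *Fix the $d\ge1$ variable sites, and add sufficiently many constant sites. Then every tree that minimizes $\mathrm{AML}$ is most parsimonious. Moreover, if no SPR move lowers $\mathrm{AML}(T)$, or if no SPR move lowers $\mathrm{ML}(T)$, then $\operatorname{ex}(T)\le Kq$.*

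*Proof.* Let $T$ be any tree and $\ell=\ell(T)$. The formula for $C$ above gives $\mathrm{AML}(T)\le\ell\log(3cm)$.

For a lower bound, let $p$ be the largest mutation probability. Two taxa separated by that edge differ with probability at least $p$, so a constant site has summed likelihood at most $1-p$. A character $\chi$ has summed likelihood at most $c^np^{\ell_\chi(T)}$. Hence the negative log-likelihood is at least
$$(m-d)p+\ell\log\frac1p-dn\log c\ \ge\ \ell\log\frac{m-d}{\ell}-dn\log c .$$
Thus both $\mathrm{AML}(T)$ and $\mathrm{ML}(T)$ equal $\ell(T)\log m+O(1)$ as $m\to\infty$. For large $m$, a lower parsimony score implies a lower value of both criteria. The first claim follows, and the second follows from Theorem 4.4. □

## 6 Concluding Remarks and Future Research

We have shown that the standard search for parsimonious trees approximates the part of the score that depends on the tree. Its local optima can be far from each other, in weighted Robinson–Foulds distance, only if every tree has large excess.

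Our constants are certainly not the best possible. It would be interesting to know whether 4 is the right constant for TBR, and to find a moderate constant for SPR.

For larger alphabets, one could measure the excess of a character against its number of letters minus one. We have no result for that smaller quantity. Finally, we do not know whether hill climbing on the likelihood itself, from an arbitrary tree, satisfies a bound like Theorem 5.1 at realistic sequence lengths.

## A The Score of an SPR-Optimal Tree

Here we prove Lemma 4.3, by showing that an SPR-optimal tree has score $O(\mu)$. We may assume $\mu>0$. We show first that the taxa look like a line at most places and scales, and then that an SPR-optimal tree spends little length in such places.

The first step is in the spirit of Jones (1990) and David and Schul (2019), and of the analysis of greedy spanners by Borradaile *et al.* (2019). The disjoint paths and the cutting into blocks come from Wang *et al.* (1996), as used by Elias and Tuller (2007).

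### A.1 The Taxa Are Mostly Straight

Fix $A\ge1$ and $0<\delta\le1$. A pair $(x,\rho)$, with $x\in X$ and $\rho>0$, is *straight* if there are a real 1-Lipschitz function $\varphi$ on sequences and a map $z:\mathbb R\to X$ such that

- $h(z(y),z(y'))\le|y-y'|+\delta\rho$ for all real $y,y'$, and
- $h(a,z(\varphi(a)))\le\delta\rho$ for every taxon $a$ within distance $A\rho$ of $x$.

**Lemma A.1.** *Suppose that none of the pairs $(x_i,\rho_i)$ is straight, that $\rho_i\le\mu$, and that $h(x_i,x_j)\ge\min(\rho_i,\rho_j)$ for $i\ne j$. Then $\sum_i\rho_i=O(\mu)$, with a constant depending only on $A$ and $\delta$.*

*Proof.* A tree on a subset of $X$ is *$s$-dense* if it has a vertex within distance $s$ of every taxon. Let $\Phi(s)$ be the least weight of such a tree. The function $\Phi$ is nonincreasing and at most $\mu$.

Fix $\rho$, and put $s=\delta\rho/8$, $R=10A\rho$ and $G=\Phi(s)-\Phi(2R)$. We show that the number of indices with $\rho\le\rho_i<2\rho$ is
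$$O(G/\rho+N(s)). \tag{5}$$
The lemma follows by multiplying by $\rho$ and summing over $\rho=\mu2^{-j}$, $j\ge0$. Indeed, the intervals $[s,2R]$ have bounded overlap, and $\int(N-1)=\mu$.

*Strands.* Let $\Gamma$ attain $\Phi(s)$. Call an edge *long* if it is longer than $3s$. The vertices of $\Gamma$ form at most $N(s)$ components at threshold $3s$. Since $\Gamma$ is a minimum spanning tree of its vertices, it has fewer than $N(s)$ long edges.

Root $\Gamma$. Keep the root, and keep a vertex $v$ if some downward path that starts with the parent edge of $v$ is longer than $s$. The resulting tree $\Gamma'$ is $2s$-dense. Deleting also those non-root leaves of $\Gamma'$ whose edges are not long gives a $5s$-dense tree. It is lighter than $\Gamma$ by at least $s$ for each such leaf. Hence $\Gamma'$ has $O(G/s+N(s))$ leaves.

Remove the long edges of $\Gamma'$ and cut it at its branch vertices. This gives $p=O(G/s+N(s))$ paths, possibly trivial, which we call *strands*. Their interior vertices have degree two in $\Gamma'$.

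*Windows.* Choose a vertex $x_i'$ of $\Gamma'$ within $2s$ of $x_i$. These vertices are at least $\rho/2$ apart. So only $O(p)$ of them are within $R+3s$ of an end of their strand, measured along the strand. For each of the others, let the *window* $W_i$ be the shortest subpath of the strand that extends at least $R$ to each side of $x_i'$. We claim that one of the following holds.

(a) The distance between the ends of $W_i$ is at most the length of $W_i$ minus $s$.

(b) Some vertex $y_i$ of $\Gamma'$ outside $W_i$ is within $3A\rho$ of $x_i'$.

Suppose that both fail. Let $\varphi$ be the distance to the first vertex of $W_i$, and let $t(v)$ be the arc length from that vertex to $v\in W_i$. Then $t(v)-s\le\varphi(v)\le t(v)$. Let $z(y)$ be the vertex of $W_i$ whose arc length is nearest to $y$. Then $h(z(y),z(y'))\le|y-y'|+3s$.

A taxon $a$ within $A\rho_i$ of $x_i$ is within $2s$ of a vertex $a'$ of $\Gamma'$, and $a'\in W_i$ because (b) fails. Thus $|\varphi(a)-t(a')|\le3s$, which gives $h(a,z(\varphi(a)))\le8s$. So $(x_i,\rho_i)$ is straight, a contradiction.

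Each window meets $O(1)$ others. To prove (5), it therefore suffices to bound the size $J$ of a family of disjoint windows of the same type.

*Type (a).* Replace each window by a single edge. The tree remains $2R$-dense, so $Js\le G$.

*Type (b).* List the strands one after another, each from end to end. After reversing the list if necessary, $y_i$ occurs before $W_i$ for at least half of the windows. Each of these windows points to at most one earlier window, the one that contains $y_i$. The pointers form a forest. We can thus keep $J'\ge J/4$ windows such that no kept $y_i$ lies in a kept window.

In each kept window, delete the open subpath between its first vertex and $x_i'$, and add the edge $x_i'y_i$. Every surviving vertex either starts a strand or has a neighbor that occurs earlier in the list. So there are at most $p$ components, and restoring fewer than $p$ of the deleted subpaths reconnects the graph. A spanning tree of the result is $2R$-dense. Hence $G\ge(J'-p)R-3A\rho J'$, and $J=O(G/\rho+p)$. □

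### A.2 Stable Trees Along a Line

In the next lemma, the vertices of a tree are identified with their labels.

**Lemma A.2.** *Let $U$ be a labelled binary tree with edge weights $r_e\ge h(e)$ and total weight $r(U)$. Let $\varphi$ be a real 1-Lipschitz function on sequences, and let $z$ map the reals to sequences. Suppose that $h(a,z(y))\le|\varphi(a)-y|+\eta$ for every leaf $a$ and every $y$. Let $\eta,\xi_e,\Xi\ge0$, and assume the following.*

*(i) Each $y$ has an owner among the leaves. If $e=uv$ and the owner of $y$ lies on the side of $u$, then $r_e\le h(v,z(y))+\xi_e$.*

*(ii) $r(U)\le\Xi+\sum_{uv}|\varphi'(u)-\varphi'(v)|$ for every real function $\varphi'$ on the vertices that agrees with $\varphi$ at the leaves.*

*Then $r(U)\le336\,\Xi+74E$, where $E=\sum_e(\xi_e+\eta)$.*

*Proof.* Put $\theta_e=r_e-|\varphi(u)-\varphi(v)|\ge0$ for $e=uv$. By (ii), $\sum_e\theta_e\le\Xi$.

*Paths.* By linear programming duality, the least value of the sum in (ii) is the largest value of $\sum_{uv}f_{uv}(\varphi(v)-\varphi(u))$ over flows $f$ with unit capacities that are conserved at the internal vertices. An integral optimum consists of edge-disjoint paths between leaves. They are vertex-disjoint because the tree is binary. Call the edges on no path *idle*. For a path $P$ with ends $a$ and $a'$, let $D(P)=r(P)-|\varphi(a)-\varphi(a')|\ge0$. Then
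$$r(\text{idle edges})+\sum_PD(P)\le\Xi .$$

Root $U$ at a leaf. A *top* is an internal vertex whose two child edges lie on a path. Every other internal vertex has an idle child edge.

For a non-root vertex $v$, let $s_v\ge0$ be the least number with the following property. For each sign, some downward path from $v$ to a leaf $a$ has length at most $\pm(\varphi(a)-\varphi(v))+s_v$. We have $s_v=0$ at a leaf, and $s_v\le D(P)$ at the top of $P$.

From any other vertex, follow idle edges down to a leaf or a top. At a vertex with two idle child edges, use one for the route that starts there and the other for the route that passes through. These routes are edge-disjoint and have distinct endpoints. For such a vertex, $s_v$ is at most twice the length of its route plus the value of $s$ at the endpoint. Hence $\sum_vs_v\le2\Xi$.

*Overlaps.* Let $I_v$ be the smallest interval containing the values of $\varphi$ at $v$, at its parent, and at its descendants. Call an edge $e=uv$, where $u$ is the parent, *exceptional* for $y$ if $|y-\varphi(u)|\le s_v+\xi_e+\eta$.

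Fix a number $y$ that is not the value of $\varphi$ at a vertex. Mark its owner and the lower ends of its exceptional edges. We claim that if $y\in I_v$, then the subtree of $v$ contains a mark.

Among the parent edge of $v$ and the edges below $v$, take a lowest edge $e=u'v'$ whose end values lie on opposite sides of $y$. By symmetry, say $\varphi(v')<y<\varphi(u')$, where $v'$ is the child. All values below $v'$ are less than $y$. Using the path with the plus sign from $v'$,
$$h(v',z(y))\le y-\varphi(v')+s_{v'}+\eta\le r_e-(\varphi(u')-y)+s_{v'}+\eta .$$
By (i), either the owner lies in the subtree of $v'$ or $e$ is exceptional. This proves the claim.

For an internal vertex $v$ with children $v_1$ and $v_2$, let $o_v$ be the length of $I_{v_1}\cap I_{v_2}$. The number of vertices with marks in both child subtrees is less than the number of marks. Integrating over $y$ gives
$$\sum_vo_v\le4\Xi+2E .$$

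*Heights.* Let $t(v)$ be the distance in $U$ from $v$ to its nearest leaf. Let $e_1$ and $e_2$ be the child edges of an internal vertex $v$, with $r_{e_2}\le r_{e_1}$. By symmetry, say $\varphi(v_1)\ge\varphi(v)$. Follow the paths with the plus sign from $v_1$ and $v_2$, to leaves $a_1$ and $a_2$. The smaller of the two numbers $\varphi(a_j)-\varphi(v)$ is at most $o_v$. Therefore
$$t(v)\le o_v+\theta_{e_1}+s_{v_1}+s_{v_2}+2r_{e_2}.$$
If $v$ is not a top, then $r_{e_2}$ is at most the weight of an idle child edge. The sum of $t(v)$ over these vertices is thus at most $9\Xi+2E$.

The parent edge of a top is idle, and its parent is not a top. Each vertex has at most two children, so
$$\sum_vt(v)\le3(9\Xi+2E)+\Xi=28\Xi+6E .$$

Finally, for $e=uv$ let $y=(\varphi(u)+\varphi(v))/2$. Say that the owner of $y$ lies on the side of $u$. Going through the leaf nearest to $v$, condition (i) gives
$$r_e-\xi_e\le2t(v)+r_e/2+\eta .$$
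Summing over the edges, $r(U)\le12\sum_vt(v)+2E\le336\,\Xi+74E$. □

### A.3 Proof of Lemma 4.3

Give the SPR-optimal tree $T$ a most parsimonious labelling, and write $\ell=\ell(T)$. Let $e=uv$, let $x$ be a taxon on the side of $u$, and let $b$ be $v$ or a neighbor of $v$ other than $u$. Then
$$h(e)\le h(b,x). \tag{6}$$
To see this, prune the side of $v$, give $v$ the label of $b$, and regraft at $x$.

*Separated pairs.* Root $T$ at a taxon. For a non-root vertex $v$, let $e_v$ be its parent edge. At each internal vertex, call the shorter child edge *short*, breaking ties arbitrarily.

From an internal vertex $v$, take the child edge that is not short, and then follow short edges down to a leaf $x_v$. Let $L_v$ be the length of this path, and let $L_v'$ be the length of its short edges. For a leaf, put $x_v=v$ and $L_v=L_v'=0$. For non-root $v$, put $\rho_v=h(e_v)-L_v'$. The paths are edge-disjoint, and the short edges have total length at most $\ell/2$. Hence
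$$\sum_vL_v\le\ell,\qquad\sum_v\rho_v\ge\ell/2 .$$

By (6), $h(x_v,x)\ge\rho_v$ for every taxon $x$ outside the subtree of $v$. In particular $\rho_v\le\mu$. It also follows that $h(x_v,x_{v'})\ge\min(\rho_v,\rho_{v'})$, unless one of the two vertices, say $v'$, lies on the path from $v$ to $x_v$. Each $v'$ has at most one such proper ancestor $v$, so the exceptions form a forest. The pairs $(x_v,\rho_v)$ with $\rho_v>0$ therefore fall into two families that satisfy the separation condition of Lemma A.1.

*Blocks.* Let $j=40000$ and $k=2^j$, and take $A=24k$ and $\delta=1/(2460k)$. For some residue class of depths modulo $j$, the values $L_v$ add up to at most $\ell/j$. Cut $T$ at the internal vertices of this class. This gives binary trees with at most $k$ edges each, which we call *blocks*. Their leaves are called *ends*.

For a block $Q$, let $H_Q$ be the sum of $L_b$ over its ends $b$. Let $D_Q$ be the cost of $Q$ plus $H_Q$. Then
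$$\sum_QH_Q\le3\ell/j,\qquad\sum_QD_Q\le2\ell .$$

Call $v$ *significant* if $\rho_v>(D_Q/k+L_v)/24$, where $Q$ is the block that contains $e_v$. The other vertices contribute at most $\ell/8$ to $\sum_v\rho_v$.

*Straight blocks.* Suppose that $v$ is significant and that $(x_v,\rho_v)$ is straight, with witnesses $\varphi$ and $z$. For every end $b$ of $Q$ we have $h(x_v,x_b)\le L_v+D_Q\le A\rho_v$. Form $U$ from $Q$ by giving each end $b$ the label of $x_b$ and adding $L_b$ to the weight of its edge. Then $r(U)=D_Q$.

We apply Lemma A.2 with $\eta=3\delta\rho_v\le3\delta D_Q$. The owner of $y$ is the end through which the taxon $z(y)$ is reached from $Q$ in $T$. By (6), condition (i) holds with $\xi_e$ equal to twice the weight added to $e$. Thus $E\le2H_Q+k\eta$.

For condition (ii), relabel each internal vertex $u$ of $Q$ by $z(\varphi'(u))$. By straightness, the cost of $Q$ becomes at most $\sum_{uu'}|\varphi'(u)-\varphi'(u')|+H_Q+k\eta$. This bound also holds when $Q$ is a single edge. The original labelling was most parsimonious, so (ii) holds with $\Xi=2H_Q+k\eta$. The lemma gives
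$$D_Q\le820H_Q+410k\eta\le820H_Q+D_Q/2 .$$
So $D_Q\le1640H_Q$. Since $\rho_v\le h(e_v)$, the significant vertices with straight pairs contribute at most $1640\cdot3\ell/j\le\ell/8$ to $\sum_v\rho_v$.

The remaining vertices have $\rho_v>0$, their pairs are not straight, and they contribute at least $\ell/4$. By Lemma A.1, applied to each of the two families, they contribute $O(\mu)$. Hence $\ell=O(\mu)$. Since $\mu\le2\min_S\ell(S)$, Lemma 4.3 follows. □
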